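# Sharp Limits to Falsification in the Structural Causal Marginal Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Gresele et al. (2022) showed that, for two Boolean causes of a Boolean outcome, merging datasets never falsifies the marginal structural causal models (SCMs) of least counterfactual influence. We extend their result to any number of independent categorical causes, observed in arbitrarily overlapping datasets, and an outcome with $k$ values. Let $\tau$ be the influence required by a dataset recording a given cause, averaged over those datasets. For a cause recorded once, merging can force an influence of at most $(k-1)\tau$. For a cause recorded twice and $k=2$, the bound is $\inf_{n\ge1}\{(n-1)\tau+1/n\}\le2\sqrt\tau$. One joint SCM satisfies these bounds for all causes at once, and both bounds are sharp. In every other case, merging can force a constant influence while $\tau$ is arbitrarily small.

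## 1 Introduction

A patient, Bob, is offered a drug. One study reports recovery with and without the drug by genotype, another by age, and both find that it makes almost no difference. A registry records genotype, age and recovery, but not who took the drug. Bob concludes that the drug changes the outcome for almost nobody. This is a counterfactual claim, since a small average effect could also hide many people who are helped and nearly as many who are harmed. Each dataset is compatible with Bob's conclusion. *Can they refute it together?*

Questions of this kind belong to the *structural causal marginal problem* of Gresele et al. (2022). Their theoretical result (§3.4 of their paper) concerns $X\to Z\leftarrow Y$ with Boolean variables and independent causes. It says that if $\mathbb P_{XZ}$ and $\mathbb P_{YZ}$ can be merged at all, then the two marginal SCMs of least counterfactual influence can be merged too. Sani and Mastakouri (2023) showed that the least influence of a Boolean $X$ on a Boolean $Z$ also remains feasible when $Y$ is categorical. Neither result covers larger outcome spaces, or a treatment that appears in several datasets.

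> **Forced influence.** *If each dataset separately allows a cause to have little counterfactual influence, how much influence can the datasets force jointly?*

The answer is governed by the number $k$ of outcomes and the number $d$ of datasets recording the cause.

| | Largest influence that can be forced, for $\tau>0$ |
|---|---|
| $d=1$ | exactly $\min\{1,(k-1)\tau\}$ |
| $d=2$ and $k=2$ | exactly $\min_{n\ge1}\{(n-1)\tau+1/n\}$ |
| all other $d,k$ | at least $c_d>0$, however small $\tau$ is |

The result of Gresele et al. is the first row with $k=2$ and two Boolean causes.

**Structure and contributions.** After fixing notation (§2), we define the problem (§3.1) and show by example that the Boolean result fails for three outcomes (§3.2). We then state its general form (§3.3) and the matching lower bounds (§3.4). Limitations (§4), earlier work (§5) and interpretation (§6) follow. The theorems are proved in the appendices.

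## 2 Categorical Structural Causal Models

Let $\mathbf X=(X_1,\dots,X_m)$ be mutually independent causes with finite, nonempty domains, each value having positive probability. Write $X_S=(X_i)_{i\in S}$, with domain $\mathcal X_S$. The outcome $Z$ takes values in $\{0,\dots,k-1\}$, where $k\ge2$.

We assume causal sufficiency and use response functions (Balke and Pearl, 1994). A *joint SCM* is thus an assignment
$$Z:=H(\mathbf X),$$
where $H$ is a random function independent of $\mathbf X$. Its *marginal SCM* over $(X_S,Z)$ has the random response function $x_S\mapsto H(x_S,X_{-S})$. Marginal SCMs are *counterfactually consistent* if they all arise in this way from one joint SCM.

For a cause $X_i$ and two of its values $a,b$, let $Z_a=H(a,X_{-i})$ and $Z_b=H(b,X_{-i})$. The *counterfactual influence* is
$$\gamma=\mathbb P(Z_a\ne Z_b).$$
It can be computed from any marginal SCM containing $X_i$. For Boolean variables it is the influence defined by Gresele et al.

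## 3 Counterfactual Influence in the Marginal Problem

### 3.1 Consistency Between Datasets and Joint SCMs

Let $\mathcal S$ be a family of subsets of $\{1,\dots,m\}$. For each $S\in\mathcal S$ we are given a *dataset*, meaning a distribution $\mathbb P_S$ of $(X_S,Z)$. We assume that no member of $\mathcal S$ contains another, as the smaller dataset would be redundant.

The datasets are *mergeable* if they are marginals of $\mathbb P(\mathbf x)q(z\mid\mathbf x)$ for some conditional distribution $q$. A *solution* is a joint SCM that reproduces every dataset. Solutions exist exactly when the datasets are mergeable, because the values $H(\mathbf x)$ can be drawn independently from $q(\cdot\mid\mathbf x)$.

Fix $i,a,b$. Let $S_1,\dots,S_d$ be the members of $\mathcal S$ containing $i$, with $d\ge1$, and put $T_j=S_j\setminus\{i\}$. With $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$, define
$$\tau_j=\sum_{y\in\mathcal X_{T_j}}\mathbb P(y)\,\mathrm{TV}\big(\mathbb P_{S_j}(\cdot\mid a,y),\,\mathbb P_{S_j}(\cdot\mid b,y)\big),\qquad \tau=\frac1d\sum_{j=1}^d\tau_j .$$

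The number $\tau_j$ is the least influence compatible with dataset $S_j$ alone. Indeed, the coupling inequality gives $\gamma\ge\tau_j$, and a maximal coupling for each $y$ attains equality.

### 3.2 Worked-Out Example

Let $X,Y$ be independent fair bits, and suppose that $\mathbb P_{XZ}$ and $\mathbb P_{YZ}$ are generated by $Z=X+Y\in\{0,1,2\}$. Then $\tau=1/2$ for both causes.

Consider any solution $H$. The first dataset says that $X=0$ implies $Z\in\{0,1\}$. The second says that $Y=1$ implies $Z\in\{1,2\}$. Hence $H(0,1)=1$ almost surely, and likewise $H(1,0)=1$. These two inputs account for all of $\mathbb P(Z=1)=1/2$, so $H(0,0)=0$ and $H(1,1)=2$.

Both causes therefore have $\gamma=1=2\tau$. With three outcomes, the models of least influence can be falsified.

### 3.3 Some Weak-Influence SCM Always Survives

For $t\ge0$, let
$$\omega(t)=\inf_{n\in\{1,2,\dots\}}\Big\{(n-1)t+\frac1n\Big\}.$$
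Then $\omega(0)=0$, and for $t>0$ the choice $n=\lceil t^{-1/2}\rceil$ gives $\omega(t)\le2\sqrt t$. Our main result is the following (proof in Appx. A).

**Theorem 1.** *Every mergeable family of datasets has a solution in which the following bounds hold simultaneously for all recorded causes and all pairs of their values.*

*(a) If $d=1$, then $\gamma\le(k-1)\tau$.*

*(b) If $d=2$ and $k=2$, then $\gamma\le\omega(\tau)$.*

*(c) In all cases, $\gamma\le2d(2d+1)^{N/2}\,\tau$, where $N=k\sum_{j=1}^d|\mathcal X_{T_j}|$.*

None of these bounds depends on the datasets that omit the cause. Bounds (a) and (b) are also independent of the number of causes and of their domain sizes.

For $k=2$, part (a) gives $\gamma=\tau$. In the setting of Gresele et al., the marginal SCM over $X\to Z$ has a parameter $\lambda_A\le\lambda_A^{\max}=\min\{p_{00},p_{01}\}$, where $p_{0x}=\mathbb P(Z=0\mid X=x)$. Its influence is $p_{00}+p_{01}-2\lambda_A$, while $\tau=|p_{00}-p_{01}|$. So $\gamma=\tau$ means $\lambda_A=\lambda_A^{\max}$, and the same holds for $Y$. This recovers their conclusion that $(\lambda_A^{\max},\lambda_B^{\max})$ is jointly feasible.

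### 3.4 The Bounds Cannot Be Improved

Fix $k\ge2$ and finite sets $T_1,\dots,T_d$, none containing another. An *instance* is a mergeable family in which a Boolean cause $W$ is recorded in exactly $d$ datasets, the $j$-th being over $(W,X_{T_j},Z)$. The domains of the other causes are unrestricted. Further causes, and datasets that omit $W$, are allowed. For the influence of $W$, define
$$\Omega(t)=\sup_{\text{instances with }\tau\le t}\ \ \min_{\text{solutions}}\ \gamma .$$
The next result holds for every pattern of overlap among the $T_j$ (proof in Appx. B).

**Theorem 2.**

*(a) If $d=1$, then $\Omega(t)=\min\{1,(k-1)t\}$ for all $t\ge0$.*

*(b) If $d=2$ and $k=2$, then $\Omega(t)=\omega(t)$ for all $t\ge0$.*

*(c) In every other case there is a constant $c_d>0$ such that $\Omega(t)\ge c_d$ for all $t>0$, although $\Omega(0)=0$. More precisely, for every integer $L\ge1$ there is an instance in which each cause takes $O_d(L)$ values, $\tau\le c_d2^{-L}$, and every solution has $\gamma\ge c_d$. One may take $c_2=1/12$.*

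Thus parts (a) and (b) of Theorem 1 are the only cases with a bound that is independent of the domain sizes and tends to zero with $\tau$.

The exponential dependence on $N$ in Theorem 1(c) is also necessary. If each $T_j$ is a single cause and $d,k$ are fixed, the instances of Theorem 2(c) have $N=O(L)$ and force $\gamma\ge2^L\tau$ with $\gamma>0$.

## 4 Limitations and Extensions

**Assumptions.** Like the Boolean result, our theorems assume independent causes, causal sufficiency and exactly known distributions. We do not treat continuous variables or hidden confounding.

**Worst-case data.** The instances in Theorem 2 contain zero probabilities and include one dataset recording all causes except $W$. Particular data may force much less influence.

**The third regime.** We prove that $\Omega$ is discontinuous at zero, but do not determine the size of the jump.

## 5 Related Work

The closest results are those of Gresele et al. (2022) and Sani and Mastakouri (2023). The latter give symbolic bounds for a Boolean treatment and outcome with one external dataset, also allowing shared covariates. Sani et al. (2023) give information-theoretic necessary conditions for consistency.

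For a Boolean outcome and *disjoint* sets of causes, Theorem 1(a) can also be deduced from Gutmann et al. (1991). They show that a $[0,1]$-valued function with monotone one-dimensional marginals can be replaced by a coordinatewise monotone one with the same marginals. We do not claim that special case as new. The idea of obtaining structure by optimising a convex functional under marginal constraints appears there and in Gershkov et al. (2013). He et al. (2021) find a related contrast between two and three states for independent signals.

Our joint SCM combines maximum-entropy merging (Garrido Mejia et al., 2022) with the Gumbel-max SCM of Oberst and Sontag (2019). Inequality (1) below is their counterfactual stability property, written in terms of logits. The determinant estimate behind Theorem 1(c) is the classical one for weights of threshold functions.

In discrete tomography, square-root stability for two directions and instability for three are known (Alpers and Gritzmann, 2006; Alpers and Brunetti, 2007; van Dalen, 2009). Those results compare binary images, rather than select one SCM for all causes. The example for Theorem 2(b) is a weighted form of the staircases used in that literature. Encoding repeated doubling in a three-way table is an idea found in De Loera and Onn (2006). Here the table must additionally fit under a product distribution while keeping constant total mass.

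## 6 Discussion

**Weak influence and falsifiability.** The Boolean result suggests that claims of weak influence are immune to further data. For a cause recorded once, this remains true up to the factor $k-1$. For a cause recorded repeatedly, it can fail badly. If Bob's two studies have $\tau=1\%$, the merged data can force the drug to change the outcome for $\omega(0.01)=19\%$ of patients, and cannot force more. With a third study or a third outcome, no positive value of $\tau$ is small enough to guarantee a solution with negligible influence.

**Concluding remarks.** Which of the three regimes applies can be read off before seeing any data, by counting the outcomes and the datasets that record the cause.

## Appendix A: Proof of Theorem 1

The solution is supplied by the following lemma, whose proof is deferred to Appx. A.1.

**Lemma 3.** *For mergeable datasets there are a solution $H$ and real functions $\theta_S(x_S,z)$, $S\in\mathcal S$, with the following property. Put $u(\mathbf x,z)=\sum_S\theta_S(x_S,z)$. For every $h$ with $\mathbb P(H=h)>0$ and all $\mathbf x,\mathbf x'$,*
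$$h(\mathbf x)=z\ne z'=h(\mathbf x')\ \Longrightarrow\ u(\mathbf x',z')-u(\mathbf x,z')>u(\mathbf x',z)-u(\mathbf x,z).\tag{1}$$

*Proof of Theorem 1.* Take the solution of Lemma 3, and then fix any $i,a,b$. Write $Y_j=X_{T_j}$ and
$$\Delta_j(y,z)=\theta_{S_j}(b,y,z)-\theta_{S_j}(a,y,z).$$
Apply (1) to $(a,X_{-i})$ and $(b,X_{-i})$. The terms with $i\notin S$ cancel, so almost surely
$$Z_a\ne Z_b\ \Longrightarrow\ \sum_{j=1}^d\big[\Delta_j(Y_j,Z_b)-\Delta_j(Y_j,Z_a)\big]>0.\tag{2}$$

By independence, the law of $Z_a$ given $Y_j=y$ is $\mathbb P_{S_j}(\cdot\mid a,y)$, and similarly for $Z_b$. Hence every real function $w$ satisfies
$$\mathbb E\big[w(Y_j,Z_b)-w(Y_j,Z_a)\big]\le\operatorname{osc}(w)\,\tau_j,\tag{3}$$
where $\operatorname{osc}(w)=\max_{y,z,z'}|w(y,z)-w(y,z')|$. In each part we replace the $\Delta_j$ by functions of controlled oscillation.

**(a)** Let $w(y,z)$ be the number of outcomes $z'$ with $\Delta_1(y,z')<\Delta_1(y,z)$. Then $\operatorname{osc}(w)\le k-1$. By (2),
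$$\mathbb I\{Z_a\ne Z_b\}\le w(Y_1,Z_b)-w(Y_1,Z_a).$$
Taking expectations and using (3) gives $\gamma\le(k-1)\tau$.

**(b)** Set
$$D=Z_b-Z_a,\qquad A=\Delta_1(Y_1,1)-\Delta_1(Y_1,0),\qquad B=\Delta_2(Y_2,0)-\Delta_2(Y_2,1).$$
Then $\gamma=\mathbb E|D|$, and (2) says that $D(A-B)>0$ whenever $D\ne0$.

Let $C=X_{T_1\cap T_2}$, and let $F_C$ be the conditional distribution function of $A$ given $C$. Take $\xi$ uniform on $[0,1]$ and independent of $(\mathbf X,H)$. Define
$$U=F_C(A-)+\xi\big(F_C(A)-F_C(A-)\big),\qquad V=F_C(B).$$
The variable $U$ is a function of $(Y_1,\xi)$ and is uniform given $C$. Since $Y_1$ and $Y_2$ are independent given $C$, it is also uniform given $Y_2$. The variable $V$ is a function of $Y_2$. Moreover, $A>B$ implies $U\ge V$, and $A<B$ implies $U\le V$.

Fix an integer $n\ge1$ and let $g(s)=\min\{\lfloor ns\rfloor,n-1\}-(n-1)/2$ for $s\in[0,1]$. This function is nondecreasing, and its distinct values differ by at least one. Therefore
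$$|D|\le D\big(g(U)-g(V)\big)+\mathbb I\{g(U)=g(V)\}.\tag{4}$$
Each level set of $g$ has length $1/n$. Conditioning on $Y_2$ thus shows that the indicator has expectation $1/n$.

Now put
$$w_1(y,z)=z\,\mathbb E[g(U)\mid Y_1=y],\qquad w_2(y,z)=-z\,\mathbb E[g(V)\mid Y_2=y].$$
Both have oscillation at most $(n-1)/2$. After integrating out $\xi$, the expectation of the first term on the right of (4) equals $\sum_j\mathbb E[w_j(Y_j,Z_b)-w_j(Y_j,Z_a)]$. By (3),
$$\gamma\le\frac{n-1}{2}(\tau_1+\tau_2)+\frac1n=(n-1)\tau+\frac1n .$$
Since $n$ was arbitrary, $\gamma\le\omega(\tau)$.

**(c)** Assume $\gamma>0$. Regard a tuple of functions $w=(w_1,\dots,w_d)$ as a point of $\mathbb R^N$. For every value $(x_{-i},z,z')$ of $(X_{-i},Z_a,Z_b)$ with positive probability and $z\ne z'$, impose
$$\sum_{j=1}^d\big[w_j(x_{T_j},z')-w_j(x_{T_j},z)\big]\ge1.\tag{5}$$
By (2), a large multiple of $(\Delta_j)_j$ satisfies these finitely many inequalities.

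Intersect their solution set with a closed orthant that meets it. The resulting polyhedron is nonempty and contains no line, so it has a vertex $w$. This vertex solves a nonsingular $N\times N$ system in which each equation either makes (5) tight or sets a coordinate to zero.

In Cramer's rule, the denominator is a nonzero integer. Each numerator is a determinant whose rows have at most $2d+1$ nonzero entries, all equal to $\pm1$. Hadamard's inequality gives $\|w\|_\infty\le(2d+1)^{N/2}$. By (5) and (3),
$$\gamma\le\sum_j\operatorname{osc}(w_j)\tau_j\le2d(2d+1)^{N/2}\tau.\qquad\square$$

### A.1 Proof of Lemma 3

Let $q$ witness mergeability. For $0<\varepsilon<1$, put $q_\varepsilon=(1-\varepsilon)q+\varepsilon/k$. Among the conditional distributions $p$ that give the same $(X_S,Z)$-marginals as $q_\varepsilon$ for all $S\in\mathcal S$, maximise
$$-\sum_{\mathbf x,z}\mathbb P(\mathbf x)\,p(z\mid\mathbf x)\log p(z\mid\mathbf x).$$
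A maximiser $p_\varepsilon$ exists by compactness. It is strictly positive. Otherwise a small step towards $q_\varepsilon$ would increase the objective, because $-s\log s$ has infinite right derivative at zero.

The equality constraints are affine, so there are Lagrange multipliers $\theta_S^\varepsilon$ and $\alpha$ with
$$\mathbb P(\mathbf x)\big(1+\log p_\varepsilon(z\mid\mathbf x)\big)=\mathbb P(\mathbf x)\sum_S\theta_S^\varepsilon(x_S,z)+\alpha(\mathbf x).$$
Thus $p_\varepsilon(z\mid\mathbf x)\propto\exp u_\varepsilon(\mathbf x,z)$, where $u_\varepsilon=\sum_S\theta_S^\varepsilon$.

Let $G_0,\dots,G_{k-1}$ be independent standard Gumbel variables, independent of $\mathbf X$, and set
$$H_\varepsilon(\mathbf x)=\arg\max_z\{u_\varepsilon(\mathbf x,z)+G_z\}.$$
Almost surely all these maximisers are unique. The Gumbel-max identity states that $z$ is the maximiser with probability $e^{u_\varepsilon(\mathbf x,z)}/\sum_{z'}e^{u_\varepsilon(\mathbf x,z')}$, which is $p_\varepsilon(z\mid\mathbf x)$.

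If $H_\varepsilon(\mathbf x)=z\ne z'=H_\varepsilon(\mathbf x')$, then
$$u_\varepsilon(\mathbf x,z)+G_z>u_\varepsilon(\mathbf x,z')+G_{z'},\qquad u_\varepsilon(\mathbf x',z')+G_{z'}>u_\varepsilon(\mathbf x',z)+G_z .$$
Adding these inequalities proves (1), with $u=u_\varepsilon$, for every function in the support of $H_\varepsilon$.

There are finitely many response functions. Along some sequence $\varepsilon\to0$, the law of $H_\varepsilon$ therefore converges to that of a random function $H$, which we take independent of $\mathbf X$. The observed marginals depend linearly on this law, and $q_\varepsilon\to q$, so $H$ is a solution.

For a sufficiently small $\varepsilon$ in the sequence, the support of $H$ is contained in that of $H_\varepsilon$. Take $\theta_S=\theta_S^\varepsilon$ for this one $\varepsilon$. $\square$

## Appendix B: Proof of Theorem 2

Let $\mathbf Y$ collect the causes other than $W$. Causes not mentioned in a construction are given a single value. Write $e_z$ for the unit vector of outcome $z$.

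Call a real array $\sigma(\mathbf y,z)$ *admissible* if, for every $\mathbf y$,
$$\sigma(\mathbf y,\cdot)=\kappa_{\mathbf y}\big(e_{\beta(\mathbf y)}-e_{\alpha(\mathbf y)}\big),\qquad \alpha(\mathbf y)\ne\beta(\mathbf y),\quad 0\le\kappa_{\mathbf y}\le\mathbb P(\mathbf y).$$
Its margins are $\sigma_j(s,z)=\sum_{\mathbf y:\,y_{T_j}=s}\sigma(\mathbf y,z)$. Call $\sigma$ *rigid* if it is the only array that vanishes wherever $\sigma$ does, sums to zero over $z$ for each $\mathbf y$, and has margins $\sigma_1,\dots,\sigma_d$.

We use two lemmas, proved in Appx. B.1 and B.2.

**Lemma 4.** *If $\sigma$ is admissible and rigid, there is an instance with $\tau_j=\frac12\|\sigma_j\|_1$ for all $j$, in which every solution has $\gamma\ge\frac12\|\sigma\|_1$.*

A *line sum* of an array is a sum over one coordinate with all other coordinates fixed.

**Lemma 5.** *For $L\ge1$, let $R_1=\{0,\dots,L\}$, $R_2=\{1,\dots,L\}\times\{2,3\}$ and $R_3=\{0,1,2\}$. There is an array $\rho$ on $R_1\times R_2\times R_3$ with $\|\rho\|_1\ge4$ and the following properties.*

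1. *For each $(n,c)\in R_2$, at most three vectors $\rho(x,(n,c),\cdot)$ are nonzero. Each has $x\le n$ and equals $2^{-n}$ times a difference of two unit vectors.*
2. *The line sums over coordinates 1 and 3 vanish. Those over coordinate 2 have total absolute value $4\cdot2^{-L}$.*
3. *No other array vanishing wherever $\rho$ does has the same line sums.*

*Proof of Theorem 2.* The upper bounds, and the identity $\Omega(0)=0$, follow from Theorem 1 and $\gamma\le1$. It remains to construct instances. Note that $\Omega$ is nondecreasing.

**(a)** It suffices to treat $0<t\le1/(k-1)$. Take a cause $Y$ outside $T_1$, uniform on $\{1,\dots,k-1\}$, and set
$$\sigma(y,\cdot)=t(e_y-e_{y-1}).$$
This array is admissible, and its only margin is $t(e_{k-1}-e_0)$. It is rigid because the vectors $e_y-e_{y-1}$ are linearly independent. Lemma 4 gives $\tau=t$ and $\gamma\ge(k-1)t$.

**(b)** For $0<t<1/2$, choose $n\ge2$ with $\frac1{n(n+1)}\le t<\frac1{n(n-1)}$. Then
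$$\eta:=\frac{1-n(n-1)t}{2n}\in(0,t].$$
Take a cause $A$ in $T_1\setminus T_2$ with values $0,\dots,n$. Give its two extreme values probability $n\eta$ each, and the others probability $nt$ each. Take a cause $B$ in $T_2\setminus T_1$, uniform on $\{1,\dots,n\}$. Define
$$\sigma((r,l),\cdot)=\frac{\mathbb P(A=r)}{n}\big(\mathbb I\{r=l\}-\mathbb I\{r=l-1\}\big)(e_1-e_0).$$

This array is admissible. Its nonzero cells $(r,l)$ are the edges of a path in the bipartite graph on the values of $A$ and $B$. The margins determine the cells successively from one end of the path, so $\sigma$ is rigid.

The $A$-margin is $\pm\eta(e_1-e_0)$ at the two extreme values and zero elsewhere. The $B$-margin is $\pm(t-\eta)(e_1-e_0)$ at the two extreme values and zero elsewhere. Lemma 4 gives $\tau_1=2\eta$ and $\tau_2=2(t-\eta)$, hence $\tau=t$, and
$$\gamma\ge2\eta+2(n-1)t=(n-1)t+\frac1n\ge\omega(t).$$
Letting $t\uparrow1/2$, where $n=2$, shows that $\Omega=1\ge\omega$ on $[1/2,\infty)$.

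**(c), case $d=2$ and $k\ge3$.** Take a cause $A$ in $T_1\setminus T_2$ with domain $R_1$ and $\mathbb P(A=x)\propto(3/4)^x$. Take a cause $B$ in $T_2\setminus T_1$ with domain $R_2$ and $\mathbb P(B=(n,c))\propto(3/4)^n$. The normalising constants are at most $4$ and $6$. For $x\le n$ we therefore have
$$\mathbb P(A=x,B=(n,c))\ge\frac1{24}\Big(\frac9{16}\Big)^n\ge\frac{2^{-n}}{24}.$$

Read the third coordinate of $\rho$ as the outcome, padding with zeros if $k>3$. By Lemma 5, $\sigma=\rho/24$ is admissible and rigid. Lemma 4 gives $\tau_1=2^{-L}/12$, $\tau_2=0$ and $\gamma\ge1/12$.

**(c), case $d\ge3$.** On $R_1\times R_2\times R_3\times\{0,1\}^{d-3}$, define
$$\tilde\rho(\mathbf r)=(-1)^{r_4+\dots+r_d}\rho(r_1,r_2,r_3),$$
and let $E$ be its support. Then $\|\tilde\rho\|_1\ge2^{d-1}$. Its line sums vanish, except for those over coordinate 2, which have total absolute value $2^{d-1}2^{-L}$. Applying Lemma 5(3) for each fixed $(r_4,\dots,r_d)$ shows that the line sums determine $\tilde\rho$ among arrays supported in $E$.

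*Encoding the indices as causes.* Choose a set $J$ of $p\le d(d-1)$ causes that meets $T_j\setminus T_l$ for all $j\ne l$. For $v\in J$, let
$$\iota_v(\mathbf r)=(r_l)_{l:\,v\notin T_l},\qquad \iota=(\iota_v)_{v\in J}.$$
If $v\in T_j$, then $\iota_v$ omits $r_j$. For each $l\ne j$, some $v\in J\cap T_j$ lies outside $T_l$, and its $\iota_v$ includes $r_l$. Consequently,
$$(\iota_v(\mathbf r))_{v\in J\cap T_j}\ \text{ and }\ (r_l)_{l\ne j}\ \text{ determine each other.}\tag{6}$$
In particular, $\iota$ is injective.

*Choosing their distributions.* By Lemma 5(1), at most $12\cdot2^{d-3}$ entries of $\tilde\rho$ have absolute value $2^{-n}$. Since $\sum_{n\ge1}2^{-n/p}\le2p$,
$$M:=\sum_{\mathbf r\in E}|\tilde\rho(\mathbf r)|^{1/p}\le3\cdot2^dp,\qquad\text{so}\qquad M^p\le K_d:=(3\cdot2^dd^2)^{d^2}.$$
Let $\nu(\mathbf r)=|\tilde\rho(\mathbf r)|^{1/p}/M$, a probability distribution on $E$. Give the causes $v\in J$, independently, the laws of $\iota_v$ under $\nu$. Each takes at most $|E|=O_d(L)$ values. For $\mathbf r\in E$,
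$$\mathbb P(\mathbf Y=\iota(\mathbf r))\ge\nu(\mathbf r)^p\ge|\tilde\rho(\mathbf r)|/K_d.\tag{7}$$

*The instance.* Set $\sigma(\iota(\mathbf r),\cdot)=K_d^{-1}\tilde\rho(\mathbf r)(e_1-e_0)$ for $\mathbf r\in E$, and $\sigma=0$ elsewhere. By (7), $\sigma$ is admissible. By (6), for arrays supported on $\iota(E)$, taking the $j$-th margin amounts to taking the line sums over coordinate $j$. Hence $\sigma$ is rigid.

With $c_d=2^{d-1}/K_d$, Lemma 4 gives $\gamma\ge c_d$, $\tau_2=c_d2^{-L}$, and $\tau_j=0$ for $j\ne2$. $\square$

### B.1 Proof of Lemma 4

Let $W$ be a fair bit independent of $\mathbf Y$. By admissibility,
$$q(\cdot\mid0,\mathbf y)=e_{\alpha(\mathbf y)},\qquad q(\cdot\mid1,\mathbf y)=e_{\alpha(\mathbf y)}+\sigma(\mathbf y,\cdot)/\mathbb P(\mathbf y)$$
defines a conditional distribution of $Z$. As datasets, take the resulting marginals over $(W,X_{T_j},Z)$ for $j=1,\dots,d$, and over $(\mathbf Y,Z)$. They are mergeable, and $\tau_j=\frac12\|\sigma_j\|_1$ by definition.

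Let $q'$ be the conditional distribution of any solution, and put
$$\sigma'(\mathbf y,\cdot)=\mathbb P(\mathbf y)\big(q'(\cdot\mid1,\mathbf y)-q'(\cdot\mid0,\mathbf y)\big).$$
This array sums to zero over $z$. The first $d$ datasets give $\sigma'_j=\sigma_j$.

For both values of $W$, the last dataset confines $Z$ to $\{\alpha(\mathbf y),\beta(\mathbf y)\}$, and to $\{\alpha(\mathbf y)\}$ if $\kappa_{\mathbf y}=0$. So $\sigma'$ vanishes wherever $\sigma$ does, and rigidity yields $\sigma'=\sigma$. The coupling inequality, applied conditionally on $\mathbf Y$, gives $\gamma\ge\frac12\|\sigma\|_1$. $\square$

### B.2 Proof of Lemma 5

Let $v_1=e_1-e_0$, $v_2=e_2-e_1$ and $v_3=e_0-e_2$. These vectors sum to zero, and any two are linearly independent. Define
$$\rho(x,(n,c),\cdot)=2^{-n}\big(\mathbb I\{x=n\}v_c+\mathbb I\{x=n-1\}v_1+\mathbb I\{x=0\}v_{5-c}\big).$$
We call $x$ the row, $(n,c)$ the column and $n$ its level.

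Property 1 is immediate for $n\ge2$. For $n=1$, the last two terms combine to $-v_c/2$ in row $0$, so it holds there too. The two columns of level $1$ contribute $4$ to $\|\rho\|_1$.

For property 2, the entries of each vector sum to zero, as do the vectors in each column. A row $x$ with $1\le x<L$ has sum
$$2^{-x}(v_2+v_3)+2\cdot2^{-x-1}v_1=0.$$
Row $L$ has sum $-2^{-L}v_1$. Since the total is zero, row $0$ has sum $2^{-L}v_1$. The claim follows from $\|v_1\|_1=2$.

For property 3, let $\delta$ vanish wherever $\rho$ does and have all line sums zero. We must show that $\delta=0$. The sums over coordinate 3 force each vector $\delta(x,(n,c),\cdot)$ to be a multiple of the corresponding vector of $\rho$.

We use downward induction on $n=L,\dots,1$. Suppose $\delta$ vanishes on all columns of level greater than $n$. Row $n$ then contains only multiples of $v_2$ and $v_3$, in columns $(n,2)$ and $(n,3)$. Their sum is zero, so both vanish. What remains in column $(n,c)$ is a multiple of $v_1$ and a multiple of $v_{5-c}$ if $n\ge2$, or a single vector if $n=1$. The column sum is zero, so these vanish too. This completes the induction. $\square$
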